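\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{playrule}[theorem]{Rule}
\surroundwithmdframed{playrule}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\av}{av}

\title{Retempering as friction: fast equilibrium rates\\
for exponential weights without optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a choice of positive learning rates is enough for exponential
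weights to attain the $O(1/T)$ equilibrium rate in zero-sum games, with
simultaneous updates and no optimism. Each player multiplies its temperature by
$1+\kappa u$, where $u$ is a running average of the relative entropy of its own
posterior from its prior, and $\kappa>0$ may be arbitrarily small.
At a sufficiently high constant base temperature, the averaged play has Nash gap
$O(1/T)$ in every zero-sum polymatrix game. With the base tuned by intrinsic
time, the rule needs no knowledge of the game and keeps the second-order
adversarial guarantee. Its self-play regret is then $o(\sqrt T)$ in every
two-player zero-sum game, and bounded, with last-iterate convergence, in almost
every one. At $\kappa=0$ the same rule has regret $\Theta(\sqrt T)$ whenever a
fully mixed equilibrium exists and play starts out of equilibrium.
The mechanism is that retempering removes regret whenever a player's relative
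entropy fluctuates. The Ax--Schanuel theorem shows that some player's relative
entropy must fluctuate along every nonstationary replicator orbit.
The constants in the fast rates depend on the game.
\end{abstract}

\section{Introduction}

We study how much can be gained in a repeated game by controlling the temperature
of exponential weights and nothing else. At a constant temperature the algorithm
spirals away from a fully mixed zero-sum equilibrium \cite{BP18}, and its
self-play regret can be of order $\sqrt T$ \cite{CP20}. The established
accelerations change the update, by adding a prediction of the next loss
\cite{RS13,SALS15}, or change the protocol, by letting the players alternate
\cite{WTP22,NK26}.

Balsubramani's concentration game \cite{Bal26} points to another resource.
It accounts for the regret of Gibbs play exactly, by a \emph{ledger} with three
entries: an intrinsic-time loss, a comparator term, and a \emph{retempering
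drift} caused by changes of temperature. Its upper bounds discard the drift as a
nonpositive term. For games with interior equilibria, that paper holds that an
$O(1/T)$ rate requires optimism, and so a departure from the Gibbs family
\cite[Sections 6.3 and 11.3]{Bal26}. We show that the drift can be made to cancel
the loss, so that the fast rate is available inside the family.

\subsection{The rule and the central inequality}

A learner with a strictly positive prior $\pi$ on $K$ actions plays a mixture
$p_t$ and observes losses $c_t\in[0,1]^K$. We use the coordinates of
\cite{Bal26}. The centered move is $z_t:=\ip{p_t}{c_t}\1-c_t$ and the state is
$S_t:=\sum_{s\le t}z_s$. The regret against $\nu$ is $R_T(\nu):=\ip{\nu}{S_T}$,
and $R_T:=\max_\nu R_T(\nu)$. At temperature $\tau>0$, the Gibbs law and the
log-partition are
\[
G(S,\tau)(i)\propto\pi(i)e^{S(i)/\tau},
\qquad
W(S,\tau):=\tau\log\sum_i\pi(i)e^{S(i)/\tau}.
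\]
With learning rate $\eta_t:=1/\tau_t$, the intrinsic time is
$V_T:=\sum_{t\le T}Q_t$, where
$Q_t:=\eta_t^{-2}\log\sum_ip_t(i)e^{\eta_tz_t(i)}$.
We call $h(p):=\KL(p\|\pi)$ the \emph{information} of $p$.

\begin{playrule}[Gibbs play with a thermostat]\label{rule}
Fix $\Gamma\ge\max\{1,\max_i\log(1/\pi(i))\}$ and a gain
$0\le\kappa\le1/(5\Gamma^2)$. The base temperature is either \emph{frozen},
$\beta_t\equiv\beta\ge\sqrt2$, or \emph{self-tuned},
$\beta_t:=\sqrt{2+2V_{t-1}/\Gamma}$. Start from $S_0=0$ and $u_1=0$. In round $t$:
\begin{enumerate}[nosep,leftmargin=1.6em]
\item play $p_t:=G(S_{t-1},\tau_t)$ at temperature $\tau_t:=\beta_t(1+\kappa u_t)$;
\item observe $c_t$ and form the posterior $\rho_t:=G(S_t,\tau_t)$;
\item set $d_t:=h(\rho_t)-u_t$ and $u_{t+1}:=u_t+d_t/\beta_t$.
\end{enumerate}
\end{playrule}

The running average $u_t$ stays in $[0,\Gamma]$, so
$\beta_t\le\tau_t\le(1+\kappa\Gamma)\beta_t\le\frac65\beta_t$.
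Every play is the ordinary exponential-weights distribution on the cumulative
losses. At $\kappa=0$ the self-tuned rule is the self-play schedule of
\cite{Bal26}, with its constant set to $1/\sqrt2$.

Since $\partial_\tau W=-h(G)$, warming lowers the log-partition at a rate equal
to the current information, and cooling raises it at that rate. The thermostat
warms when the information is above its recent average and cools when it is
below, so a cycle of temperatures leaves a net gain. For the augmented potential
\[
U_t:=W(S_{t-1},\tau_t)+\tfrac\kappa2\beta_tu_t^2
\]
the precise statement at a frozen base is
\begin{equation}\label{eq:central}
U_{t+1}-U_t\le\eta_tQ_t-\tfrac\kappa2d_t^2 .
\end{equation}
The loss $\eta_tQ_t$ is $O(1/\beta)$, while the friction $\frac\kappa2d_t^2$
carries no such factor. At a high base, any positive gain therefore prevails as
long as the information keeps fluctuating.

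\subsection{Main results}

With a sufficiently high frozen base and positive gains, the averaged play has
Nash gap $O(1/T)$ in \emph{every} zero-sum polymatrix game
(Theorem~\ref{thm:frozen}). The equilibrium need not be unique or interior.

With the self-tuned base, the rule uses only the player's own losses and has an
$O(\sqrt{\Gamma(\Gamma+V_T)})$ guarantee against any opponent
(Theorem~\ref{thm:ledger}). In self-play with positive gains, its regret is
$o(\sqrt T)$ in every two-player zero-sum game. For Lebesgue-almost every payoff
matrix, both regrets are bounded and the last iterate converges to equilibrium
(Theorem~\ref{thm:tuned}).

The obstacle to both results is that a player damps only one scalar. In high
dimension, an orbit might circulate forever on a level set of the information and
meet no friction. Theorem~\ref{thm:rigid} shows that no finite game has such an
orbit.

The analysis also answers three questions of \cite{Bal26} about its own schedule,
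$\kappa=0$. Intrinsic time is bounded in every potential game
(Theorem~\ref{thm:potential}). It is linear, with regret $\Theta(\sqrt T)$, in
two-player zero-sum games with a fully mixed equilibrium, unless the priors are
in equilibrium. And regret $o(\sqrt T)$ forces intrinsic time $o(T)$
(both in Theorem~\ref{thm:zero}). All proofs are in Appendix~\ref{app:proofs}.

\section{The ledger with friction}\label{sec:ledger}

This section concerns one learner and an arbitrary loss sequence. Throughout the
paper, $C$ denotes a positive constant that may change between occurrences. It
and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the game
and on the players' $(\pi,\Gamma,\kappa)$. They never depend on time or on a
frozen base. Write $\sigma_t^2:=\Var_{p_t}(c_t)$.

\begin{theorem}[Friction and the adversarial guarantee]\label{thm:ledger}
Under either base,
\begin{equation}\label{eq:step}
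U_{t+1}-U_t\le\eta_tQ_t+\tfrac\kappa2\Gamma^2(\beta_{t+1}-\beta_t)
-\tfrac\kappa2d_t^2 .
\end{equation}
Under the self-tuned base, for every comparator $\nu$ and horizon $T$,
\begin{equation}\label{eq:ledger}
R_T(\nu)+\tau_{T+1}\KL(\nu\|p_{T+1})+\frac\kappa2\sum_{t\le T}d_t^2
\le\bigl(2+\tfrac32\kappa\Gamma\bigr)\Gamma\beta_{T+1}
=\bigl(1+\tfrac34\kappa\Gamma\bigr)2\sqrt{2\Gamma(\Gamma+V_T)} .
\end{equation}
\end{theorem}

The worst-case price of the thermostat is thus a factor $1+\frac34\kappa\Gamma$
on the leading constant $2\sqrt2$ of \cite{Bal26}. This factor can be made as
close to one as desired.

The self-tuned base also measures the \emph{work}
$A_T:=\sum_{t\le T}\ip{p_t-p_{t+1}}{c_t}$, the total improvement that the updates
make on the losses that prompted them.

\begin{proposition}[Temperature measures work]\label{prop:work}
Under the self-tuned base,
\[
C^{-1}\beta_{T+1}-C\le A_T\le C\beta_{T+1},
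\qquad
\sum_{t\le T}\|p_{t+1}-p_t\|_1^2\le C\log\beta_{T+1}.
\]
\end{proposition}

In a game, work is a change in a bounded payoff function. This will tie the
players' temperatures together without communication.

\section{Entropy along replicator orbits}\label{sec:rigid}

Consider a finite game with $m\ge2$ players, indexed by $k$. At a mixed profile
$p$, player $k$ has expected losses $c^k(p)\in[0,1]^{K_k}$ and centered move
$z^k(p):=\ip{p^k}{c^k(p)}\1-c^k(p)$. In self-play, each player runs
Rule~\ref{rule} on $c^k_t=c^k(p_t)$ with its own $(\pi^k,\Gamma_k,\kappa_k)$ and
information $h_k$. In this setting, $U_t$, $\sigma_t^2$ and $d_t^2$ without a
player index denote sums over the players.

Writing $\odot$ for the coordinatewise product, the replicator equation with
speeds $r_k>0$ is
\begin{equation}\label{eq:replicator}
\dot x^k=r_k\,x^k\odot z^k(x).
\end{equation}
A \emph{rest point} is a profile $y$ at which each $z^k(y)$ vanishes on
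$\supp y^k$.

\begin{theorem}[Entropy rigidity]\label{thm:rigid}
Let $x$ be a solution, on an open interval and with values in $(0,\infty)^n$, of
$\dot x_i=x_if_i(x)$, where the $f_i$ are real polynomials. If
$\sum_ix_i\log x_i=g(x)$ along the solution for some real polynomial $g$, then
$x$ is constant.
\end{theorem}

In particular, an orbit of \eqref{eq:replicator} with constant total information
is stationary. The idea of the proof is that repeated differentiation turns one
relation on the entropy into many relations between the $x_i$ and their
logarithms. Positivity of the Fisher metric shows that there are more of them
than the Ax--Schanuel theorem allows.

For the discrete dynamics, the consequence is that little friction over about
$\beta$ rounds forces the play to be nearly at rest.

\begin{lemma}[Quiet windows]\label{lem:window}
Fix a game and the players' parameters. Consider windows $t_n\le t\le t_n+N_n$,
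in one run or in runs with different frozen bases. Suppose that $N_n\to\infty$,
that $\beta^k_{t_n}\asymp N_n$ for every $k$, and that
\[
\sum_{t_n\le t<t_n+N_n}d_t^2=o(N_n).
\]
Then along a subsequence there is a rest point $y$ such that $p_t\to y$ and
$u^k_t\to h_k(y^k)$ for every $k$, uniformly over the windows.
\end{lemma}

\section{The frozen base: every zero-sum polymatrix game}\label{sec:frozen}

A game is \emph{zero-sum polymatrix} if $c^k(p)=\sum_{l\ne k}M^{kl}p^l$ and the
total loss $\sum_k\ip{p^k}{c^k(p)}$ does not depend on $p$. Two-player zero-sum
games are the case $m=2$. Define
\[
a(y,p):=\sum_k\ip{y^k}{z^k(p)},\qquad
\gap(p):=\max_ya(y,p),\qquad
\bar p_T:=\frac1T\sum_{t\le T}p_t .
\]
The Nash gap is the sum of the players' best deviation gains. For two players it
is the duality gap. The following facts are standard. We treat the action sets as
disjoint, so that a profile is one vector indexed by all actions.

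\begin{lemma}[Zero-sum geometry]\label{lem:geometry}
In a zero-sum polymatrix game:
\begin{enumerate}[label=(\alph*),nosep]
\item The form $a$ is skew-symmetric and affine in each argument, and
$T\gap(\bar p_T)=\sum_kR_T^k$.
\item There is an equilibrium $x$ with $a(x,p)\ge C^{-1}\mu(p)$ for all $p$,
where $\mu(p):=\sum_{i\notin\supp x}p(i)$.
\item If $y$ is a rest point with $\supp y\supseteq\supp x$, then the supports
are equal, and
\[
a(y,p)=\sum_{i\notin\supp x}\gamma_i\,p(i),\qquad\gamma_i:=-z(y)(i)\in[-1,1].
\]
If the equilibrium is unique, then $y=x$.
\end{enumerate}
\end{lemma}

\begin{theorem}[The fast rate inside the Gibbs family]\label{thm:frozen}
Fix a zero-sum polymatrix game and parameters with all gains positive. There is
$\beta_0$ such that, at every common frozen base $\beta\ge\beta_0$ and every
horizon $T$,
\[
\gap(\bar p_T)=\frac1T\sum_kR^k_T\le\frac{2\beta}{T}\sum_k\Gamma_k .
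\]
\end{theorem}

The proof looks at the times when $U_t$ sets a record. By \eqref{eq:central},
the window before a record has little friction, so the play is near a rest point.
If a fully mixed equilibrium exists, this already bounds the record. Otherwise
the play may drift along a continuum of rest points, and we show that this drift
cannot raise the potential appreciably.

If restarts are allowed, the threshold $\beta_0$ need not be known.

\begin{corollary}[One procedure for all games]\label{cor:restart}
Let $g(T)\to\infty$ be positive and nondecreasing. There is a schedule of
restarts and frozen bases, depending only on $g$, under which self-play with
positive gains has $\gap(\bar p_T)=O(g(T)/T)$ in every zero-sum polymatrix game.
Here the constant may also depend on $g$.
\end{corollary}

\section{The self-tuned base: bounded and linear intrinsic time}\label{sec:tuned}

In this section every player tunes its own base.

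\subsection{Two-player zero-sum games}

Let $M\in[0,1]^{K_1\times K_2}$, $c^1(p)=Mp^2$ and $c^2(p)=\1-M^\top p^1$.
One player's work lowers the payoff $\ip{p^1}{Mp^2}$ and the other's raises it.
The two must nearly balance, which synchronizes the temperatures.

\begin{lemma}[Comparable temperatures]\label{lem:compare}
In a two-player zero-sum game, with any admissible gains,
$\beta^1_t\asymp\beta^2_t$.
\end{lemma}

For bounded regret we ask that the information detect small oscillations to first
order. Suppose the equilibrium $x$ is unique. Let $H_k$ be the space of vectors
supported on $\supp x^k$ whose entries sum to zero, and put
\[
\Sigma_k:=\mathrm{diag}(x^k)-x^k(x^k)^\top,\qquad
B:=\Sigma_1M\Sigma_2M^\top,\qquad
\ell(\xi):=\sum_{i\in\supp x^1}\xi(i)\log\frac{x^1(i)}{\pi^1(i)} .
\]
Call the game \emph{observable} if its equilibrium is unique and no nonzero
$\xi\in H_1$ has $\ell(B^j\xi)=0$ for all $j\ge1$. For a $2\times2$ game with a
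unique, fully mixed equilibrium, this says only that $x^1\ne\pi^1$.

\begin{theorem}[Acceleration with no knowledge of the game]\label{thm:tuned}
In a two-player zero-sum game with both gains positive:
\begin{enumerate}[label=(\alph*),nosep]
\item $V^k_T=o(T)$ and $R^k_T=o(\sqrt T)$ for both players.
\item If the equilibrium is unique, then $p_t$ converges to it.
\item If the game is observable, then $V^k_T=O(1)$ and $R^k_T=O(1)$ for both
players, and $\gap(\bar p_T)=O(1/T)$.
\item For any fixed priors, Lebesgue-almost every $M$ is observable.
\end{enumerate}
\end{theorem}

In an observable game, the friction absorbs a fixed fraction of the intrinsic
time once the base is high. The ledger allows only $O(\sqrt{V_T})$ friction in
total, so $V_T$ cannot diverge.

\subsection{Zero gain: the growth law and the converse}

\begin{theorem}[Lower bounds without the thermostat]\label{thm:zero}
Let all gains be zero.
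\begin{enumerate}[label=(\alph*),nosep]
\item On every loss sequence,
$R_T\ge V_T^2\big/\bigl(2T\sqrt{\Gamma(\Gamma+V_T)}\bigr)$.
Hence $R_T=o(\sqrt T)$ if and only if $V_T=o(T)$.
\item Suppose a two-player zero-sum game has a fully mixed equilibrium and
$(\pi^1,\pi^2)$ is not an equilibrium. Then $V^k_T=\Theta(T)$ and
$R^k_T=\Theta(\sqrt T)$ for both players, and no limit point of $p_t$ is an
equilibrium.
\end{enumerate}
\end{theorem}

The distance to coarse correlated equilibrium used in \cite{Bal26} is
$\max_kR^k_T/T$, so part (a) is the converse left undecided there. The games in
part (b) include a nonempty open set of square matrices of each size
$K\ge2$. On almost all of that set, the regret is $\Theta(\sqrt T)$ at zero gain
and bounded at every positive gain.

\subsection{Potential games}

A potential game has a function $\Phi$ on pure profiles whose change under a
unilateral deviation equals the deviator's change in loss.

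\begin{theorem}[Bounded intrinsic time in potential games]\label{thm:potential}
In every finite potential game, with any admissible gains including zero,
$V^k_T=O(1)$ and $R^k_T\le C$ for every player.
\end{theorem}

This removes the hypothesis, made in \cite{Bal26}, that play converges to a
strict equilibrium. It also shows that one rule serves both classes of games.

\section{Related work}

Exponential weights was applied to zero-sum games in \cite{FS99}. Tuning its rate
by the learner's own variance or mixability gap is due to \cite{CMS07,dR14}.
The ledger, and the reading of its drift as an integral of relative entropy along
the temperature path, come from \cite{Bal26,Bal26a}. That reading is the source
of Rule~\ref{rule}.

Rates near $1/T$ were first obtained for no-regret self-play in \cite{DDK11},
and then through optimism \cite{RS13,SALS15}, including adaptively tuned versions
\cite{HAM21}. Alternation is a second route \cite{WTP22}. It now gives
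$O(\log T/T)$ for multiplicative weights \cite{NK26}, and $O(1/T)$ for projected
gradient steps \cite{NIKD26} and for corrected exponential weights \cite{TZ26}.
For simultaneous, uncorrected exponential weights at a constant rate, the picture
is recurrence in continuous time \cite{MPP18}, divergence in discrete time
\cite{BP18}, and $\Omega(\sqrt T)$ regret \cite{CP20}. We know of no earlier
learning-rate rule that gives this algorithm an $O(1/T)$ gap in general zero-sum
games.

Two earlier lines obtain convergence from step sizes. The win-or-learn-fast rule
\cite{BV02} makes gradient dynamics converge in $2\times2$ games, using
equilibrium information. Shugart and Altschuler \cite{SA25} make unconstrained
gradient descent--ascent converge, and show that negative and asymmetric steps
are necessary there. Our rates can be positive because a change of temperature
rescales the whole cumulative score. For the incremental update
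$p_{t+1}\propto p_te^{\eta_tz_t}$ with a common positive rate, the relative
entropy from a fully mixed equilibrium never decreases \cite{BP18}.

Adjusting a temperature by entropy feedback is familiar from soft actor-critic
\cite{SAC18}, where it enforces a prescribed entropy level. Adding dissipative or
anticipatory states to game dynamics is studied in \cite{ShA05,GP21}, with filters
acting on the whole payoff or strategy vector. Combining scalar damping with an
observability argument is classical in control \cite{JQ78}. Here the
observability comes from Ax's theorem \cite{Ax71}.

In potential games, large constant rates can produce chaos \cite{PPP17}, while
bounded regret is known for small-step mirror descent \cite{APFS22} and for
regret matching$^+$ \cite{DJ26}. Theorem~\ref{thm:potential} applies the same
principle, that motion is paid for by the potential, in the presence of
retempering.

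\section{Discussion}

The slow self-play of exponential weights depends on how its temperature is
timed. A modulation of arbitrarily small relative size changes the order of the
regret and leaves the adversarial guarantee almost intact.

The zero-sum results use compactness and give no effective bound on $\beta_0$ or
on the constants of Theorem~\ref{thm:tuned}. They therefore do not compete with
optimistic methods in uniformity over games. A quantitative form of
Theorem~\ref{thm:rigid} would be a first step toward such bounds.
Theorem~\ref{thm:frozen} controls the sum of the regrets and not each one
separately. We do not know the exact growth of the self-tuned regret in
unobservable games, or whether the temperatures stay comparable in connected
polymatrix games with more than two players.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs from Section~\ref{sec:ledger}}

We first record the effect of the two operations in a round. Write
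$\Delta f_t:=f_{t+1}-f_t$.

\paragraph{Changing the state.}
Let $p^{(s)}\propto p_te^{s\eta_tz_t}$ for $s\in[0,1]$, a path from $p_t$ to
$\rho_t$. Since $\eta_t\le1$, any two of these laws have density ratio in
$[1/e,e]$, so their variances of $z_t$ agree within a factor $e$. Taylor's
formula gives $Q_t=\int_0^1(1-s)\Var_{p^{(s)}}(z_t)\,ds$. Thus
\begin{equation}\label{eq:Q}
Q_t\asymp\sigma_t^2,\qquad Q_t\le\tfrac18,\qquad
Q_t\le\tfrac e2\Var_{\rho_t}(c_t).
\end{equation}
For a law $g$ put $\Lambda(g):=\Var_g(\log(g/\pi))$. We have
$\log(g/\pi)\le\Gamma$, and $r\log^2r\le4e^{-2}$ on $(0,1]$. Splitting the second
moment according to whether $g(i)\ge\pi(i)$ gives
$\Lambda(g)\le\Gamma^2+4e^{-2}\le2\Gamma^2$. Consequently
\begin{equation}\label{eq:bayes}
|h(\rho_t)-h(p_t)|\lesssim\sigma_t/\beta_t,\qquad
\|\sqrt{\rho_t}-\sqrt{p_t}\|_2\asymp\sigma_t/\beta_t .
\end{equation}
The upper bounds follow from
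$\partial_sh(p^{(s)})=\eta_t\mathrm{Cov}_{p^{(s)}}(\log(p^{(s)}/\pi),z_t)$ and
$\|\partial_s\sqrt{p^{(s)}}\|_2^2=\frac14\eta_t^2\Var_{p^{(s)}}(z_t)$.
For the lower bound, write $\sqrt{\rho_t/p_t}=e^f$. Then $|f|\le\frac12$, so
$|e^f-1|\ge|f|/2$, and $f$ differs from $\eta_tz_t/2$ by a constant.

\paragraph{Changing the temperature.}
For $g=G(S,\tau)$ at fixed $S$, differentiation gives
$\tau\partial_\tau\log g=h(g)-\log(g/\pi)$ and
\begin{equation}\label{eq:deriv}
\partial_\tau W=-h(g),\qquad
\tau\partial_\tau h(g)=-\Lambda(g),\qquad
\|\tau\partial_\tau\sqrt g\|_2^2=\Lambda(g)/4 .
\end{equation}
The self-tuned base has $Q_t=\frac\Gamma2(\beta_{t+1}^2-\beta_t^2)$, so
\begin{equation}\label{eq:base}
Q_t/\beta_{t+1}\le\Gamma\Delta\beta_t\le Q_t/\beta_t .
\end{equation}
Under either base, therefore, $\beta_{t+1}\le2\beta_t$ and
\begin{equation}\label{eq:lambda}
\lambda_t:=\log(\tau_{t+1}/\tau_t)
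=\theta_t\kappa d_t/\beta_t+O(\sigma_t^2/\beta_t^2)
\quad\text{for some }\theta_t\in(0,1].
\end{equation}
Integrating \eqref{eq:deriv} gives, for some $\Lambda_t\in[0,2\Gamma^2]$,
\begin{equation}\label{eq:retemper}
h(p_{t+1})-h(\rho_t)=-\Lambda_t\lambda_t,\qquad
\|\sqrt{p_{t+1}}-\sqrt{\rho_t}\|_2\le\Gamma|\lambda_t| .
\end{equation}
Expanding the exponential in $\rho_t$ and using
$\|p-q\|_1\le2\|\sqrt p-\sqrt q\|_2$, we obtain, in $\ell_1$,
\begin{equation}\label{eq:euler}
p_{t+1}=p_t+\eta_t\,p_t\odot z_t
+O\bigl(|d_t|/\beta_t+\sigma_t^2/\beta_t^2\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ledger}]
Pass from $U_t$ to $U_{t+1}$ by updating $S$, then $u$, then $\beta$.
The first update adds $W(S_t,\tau_t)-W(S_{t-1},\tau_t)=\eta_tQ_t$.
For the second, let
$\varphi(u):=W(S_t,\beta_t(1+\kappa u))+\frac\kappa2\beta_tu^2$ on $[0,\Gamma]$.
By \eqref{eq:deriv} and $1+2\kappa\Gamma^2\le\sqrt2\le\beta_t$,
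\[
\varphi'(u_t)=-\kappa\beta_td_t,\qquad
\varphi''\le\kappa\beta_t(1+2\kappa\Gamma^2)\le\kappa\beta_t^2 .
\]
The step $d_t/\beta_t$ thus lowers $\varphi$ by at least $\frac\kappa2d_t^2$.
The third update does not increase $W$, and adds at most
$\frac\kappa2\Gamma^2\Delta\beta_t$ to the quadratic term. This proves
\eqref{eq:step}.

For the self-tuned base, \eqref{eq:Q} and \eqref{eq:base} give
\[
\sum_{t\le T}\eta_tQ_t
\le\sum_{t\le T}\frac{Q_t}{\beta_{t+1}}
+\frac18\sum_{t\le T}\Bigl(\frac1{\beta_t}-\frac1{\beta_{t+1}}\Bigr)
\le\Gamma(\beta_{T+1}-\sqrt2)+\frac18\le\Gamma\beta_{T+1}.
\]
Averaging $\log(p_t/\pi)=(S_{t-1}-W(S_{t-1},\tau_t))/\tau_t$ under $\nu$ yields
\begin{equation}\label{eq:gibbs}
\ip{\nu}{S_{t-1}}+\tau_t\KL(\nu\|p_t)=W(S_{t-1},\tau_t)+\tau_th(\nu)
\le U_t+(1+\kappa\Gamma)\Gamma\beta_t .
\end{equation}
Take $t=T+1$ and sum \eqref{eq:step} from $U_1=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:work}]
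Put $w_t:=\sigma_t^2+d_t^2$ and $D_t:=\|\sqrt{p_{t+1}}-\sqrt{p_t}\|_2$.
By \eqref{eq:bayes}, \eqref{eq:lambda} and \eqref{eq:retemper}, each of $D_t$,
$\Delta h(p_t)$ and $\Delta u_t$ is $O(\sqrt{w_t}/\beta_t)$.
By \eqref{eq:Q} and \eqref{eq:base},
\begin{equation}\label{eq:clock}
\sum_{t\le T}\sigma_t^2/\beta_t\asymp\beta_{T+1}-\beta_1 .
\end{equation}

\emph{Upper bounds.} The same estimates give
\[
d_{t+1}=\Bigl(1-\frac{1+\kappa\theta_t\Lambda_t}{\beta_t}\Bigr)d_t
+O\Bigl(\frac{\sigma_t+\sigma_{t+1}}{\beta_t}\Bigr).
\]
The coefficient of $d_t$ lies in $[0,1-1/\beta_t]$. Convexity of the square gives
$d_{t+1}^2\le(1-1/\beta_t)d_t^2+C(\sigma_t^2+\sigma_{t+1}^2)/\beta_t$.
Summing, with $|d_t|\le\Gamma$ and \eqref{eq:clock}, proves the first of
\begin{equation}\label{eq:sums}
\sum_{t\le T}w_t/\beta_t\lesssim\beta_{T+1},\qquad
\sum_{t\le T}w_t/\beta_t^2\lesssim\log\beta_{T+1}.
\end{equation}
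The second follows because, by the first, the rounds with
$\beta_t\in[2^j,2^{j+1})$ contribute $O(1)$ for each $j$. It implies the stated
bound on $\sum_t\|\Delta p_t\|_1^2$. Next,
$A_T=\sum_{t\le T}\ip{\Delta p_t}{z_t}$. From
$\Delta p_t=2\sqrt{p_t}\,\Delta\sqrt{p_t}+(\Delta\sqrt{p_t})^2$ we get
$\ip{\Delta p_t}{z_t}\le2\sigma_tD_t+D_t^2\lesssim w_t/\beta_t$.
Hence $A_T\lesssim\beta_{T+1}$.

\emph{Lower bound.} Up to a constant vector,
$z_t=\tau_{t+1}\log(p_{t+1}/\pi)-\tau_t\log(p_t/\pi)$. Pairing with $\Delta p_t$
gives the identity
\[
\ip{\Delta p_t}{z_t}
=\tau_{t+1}\KL(p_t\|p_{t+1})+\tau_t\KL(p_{t+1}\|p_t)
+\Delta\tau_t\,\Delta h(p_t).
\]
Let $e_t:=h(p_t)-u_t$. Then $e_t=d_t+O(\sigma_t/\beta_t)$ and
$\Delta h(p_t)=\Delta e_t+d_t/\beta_t$, while
$\Delta\tau_t=\kappa d_t+O(\sigma_t^2/\beta_t)$. It follows that
\[
\Delta\tau_t\,\Delta h(p_t)
=\kappa d_t^2/\beta_t+\tfrac\kappa2\Delta(e_t^2)+O(w_t/\beta_t^2).
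\]
Also $\KL(p_{t+1}\|p_t)\ge D_t^2$. By \eqref{eq:bayes}, \eqref{eq:lambda},
\eqref{eq:retemper} and the triangle inequality,
$\sigma_t^2/\beta_t\lesssim\beta_tD_t^2+\kappa d_t^2/\beta_t+w_t/\beta_t^2$.
Together these give
\[
\ip{\Delta p_t}{z_t}\ge C^{-1}\sigma_t^2/\beta_t
+\tfrac\kappa2\Delta(e_t^2)-Cw_t/\beta_t^2 .
\]
Sum using $e_1=0$, \eqref{eq:clock} and \eqref{eq:sums}, and absorb the logarithm
into the linear term and the constant.
\end{proof}

\subsection{Proofs from Section~\ref{sec:rigid}}

We use the following case of \cite[Theorem 3]{Ax71}.
\emph{Let $y_1,\dots,y_r$, with $r\ge1$, be real-analytic functions on an
interval that are linearly independent over $\mathbb Q$ modulo constants. Then
$\R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$
over $\R$.}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose $x$ is not constant. The functions $x_i$ and $y_i:=\log x_i$ are
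analytic, and we work in the fraction field of the analytic functions on the
interval. Let $F:=\R(x_1,\dots,x_n)$, of transcendence degree $d$. This field is
closed under differentiation and contains every $\dot y_i$. Define the real
vector spaces
\[
Y:=\{v\in\R^n:\ip vy\in F\},\qquad
Z:=\mathrm{span}_\R\{v\in\mathbb Z^n:\ip vy\text{ is constant}\}\subseteq Y .
\]

\emph{An upper bound on $\dim Y$.} Modulo constants, the $y_i$ span a
$\mathbb Q$-space of dimension $n-\dim Z\ge1$. By Ax's theorem, $\R(x,y)$ has
transcendence degree at least $n-\dim Z+1$. But this field is generated over $F$
by $n-\dim Y$ linear forms in $y$, so its transcendence degree is at most
$d+n-\dim Y$. Therefore
\begin{equation}\label{eq:ax}
\dim Y\le d+\dim Z-1 .
\end{equation}

\emph{The orbit lies in $Y$.} Choose a basis $\phi_1,\dots,\phi_s$ of the real
span of the functions $x_i$, and write $x=\sum_a\phi_av_a$ with $v_a\in\R^n$.
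The hypothesis says that $\sum_a\phi_a\ip{v_a}y\in F$. Since each
$\ip{v_a}{\dot y}$ lies in $F$, repeated differentiation gives
$\sum_a\phi_a^{(j)}\ip{v_a}y\in F$ for all $j\ge0$. Linearly independent analytic
functions have a nonzero Wronskian. Solving the first $s$ equations over $F$
shows that $v_a\in Y$ for every $a$.

\emph{A lower bound on $\dim Y$.} Relabel so that $x_1,\dots,x_d$ is a
transcendence basis of $F$. The partial derivatives in these variables extend to
$\R$-linear derivations $\partial_1,\dots,\partial_d$ of $F$. The vectors
$\partial_bx\in F^n$ are linearly independent over $F$, as their first $d$
coordinates show. Let $X$ be their span, and write $Y_F$ and $Z_F$ for the
$F$-spans of $Y$ and $Z$. Since $\partial_bx=\sum_a(\partial_b\phi_a)v_a$, we have
$X\subseteq Y_F$.

If $v\in\mathbb Z^n$ and $\ip vy$ is constant, then $\prod_ix_i^{v_i}$ is a real
number, so $\sum_iv_i\,\partial_bx_i/x_i=0$. Thus $X$ and $Z_F$ are orthogonal
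under the Fisher form $(v,w)\mapsto\sum_iv_iw_i/x_i$. A vector $v\in X\cap Z_F$
satisfies $\sum_iv_i^2/x_i=0$. Its entries are real functions off a discrete set
and $x_i>0$, so $v=0$. Hence $\dim Y=\dim_FY_F\ge d+\dim Z$, contradicting
\eqref{eq:ax}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Each base changes by $O(1)$ over a window. By Cauchy--Schwarz,
$\sum_t|d^k_t|=o(N_n)$ there. By \eqref{eq:lambda}, the total variations of
$u^k_t$ and $\log\tau^k_t$ over the window tend to zero. Pass to a subsequence
on which $p_{t_n}$ converges, $u^k_{t_n}\to\bar u^k$ and
$N_n\eta^k_{t_n}\to r_k\in(0,\infty)$.

By \eqref{eq:euler}, the play is an Euler scheme for \eqref{eq:replicator} with
step $1/N_n$ and errors of total size $o(1)$. The vector field is Lipschitz on
the product of simplices. Gr\"onwall's inequality gives a solution $x(\cdot)$ on
$[0,1]$ with $p_t-x((t-t_n)/N_n)\to0$ uniformly. The same holds for $\rho_t$.
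Since $h_k$ is uniformly continuous,
\[
\sum_k\int_0^1\bigl(h_k(x^k(s))-\bar u^k\bigr)^2ds
=\lim_n\frac1{N_n}\sum_td_t^2=0 .
\]
So $h_k(x^k(s))\equiv\bar u^k$. Each coordinate of $x(\cdot)$ is either
identically zero or everywhere positive. On the positive coordinates,
$\sum_ix_i\log x_i=\sum_k\bar u^k+\sum_ix_i\log\pi(i)$.
By Theorem~\ref{thm:rigid} the solution is a constant $y$, which is therefore a
rest point.
\end{proof}

\subsection{Proofs from Section~\ref{sec:frozen}}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(a) The form $b(y,p):=\sum_k\ip{y^k}{c^k(p)}$ is bilinear, and $b(p,p)$ equals a
constant $v$ on profiles. Evaluating at $(y+p)/2$ gives $b(y,p)+b(p,y)=2v$.
So $a=v-b$ is skew and affine in each argument, and
$Ta(y,\bar p_T)=\sum_k\ip{y^k}{S^k_T}$. Maximize over $y$.

(b) Tucker's theorem \cite{Tu56} states that for a real skew-symmetric matrix
$\mathsf A$ there is $w\ge0$ with $\mathsf Aw\ge0$ and $w+\mathsf Aw>0$
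coordinatewise. Apply it to $\mathsf A(\alpha',\alpha):=a(\alpha,\alpha')$,
indexed by pure profiles. Normalize $w$ to sum to one and set
$x:=\sum_\alpha w(\alpha)\alpha$. Then $a(x,\alpha')\ge0$ for every $\alpha'$.
The inequality is strict if $\mu(\alpha')>0$, because then $w(\alpha')=0$.
So $a(x,\cdot)\ge C^{-1}\mu$ on pure profiles, and on all profiles because both
sides are affine. Skew-symmetry gives $\gap(x)=0$.

(c) Since $z(y)$ vanishes on $\supp x$, we have $a(x,y)=0$, so $\mu(y)=0$.
The formula is $a(y,p)=-a(p,y)$. It gives $|a(y,p)|\le\mu(p)$, so
$a((1-\epsilon)x+\epsilon y,\cdot)\ge0$ for small $\epsilon>0$. Thus
$(1-\epsilon)x+\epsilon y$ is an equilibrium, and uniqueness forces $y=x$.
\end{proof}

For any profile $y$ define
\[
E_t(y):=\sum_k\Bigl[\tau^k_t\KL(y^k\|p^k_t)
+\tfrac{\kappa_k}2\beta^k_t\bigl(u^k_t-h_k(y^k)\bigr)^2\Bigr]\ge0,
\qquad
\psi_k(y):=h_k(y^k)+\tfrac{\kappa_k}2h_k(y^k)^2 .
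\]
Summing the equality in \eqref{eq:gibbs} over the players and completing the
square gives, under either base,
\begin{equation}\label{eq:energy}
U_t=\sum_{r<t}a(y,p_r)+E_t(y)-\sum_k\beta^k_t\psi_k(y).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
It suffices to show that $U_t<\beta$ for all $t$ when $\beta$ is large. Indeed,
\eqref{eq:gibbs} then gives
$\sum_kR^k_T\le\beta+\frac65\beta\sum_k\Gamma_k\le2\beta\sum_k\Gamma_k$.
Suppose instead that $U_t$ reaches $\beta$ along a sequence $\beta\to\infty$.
Fix an integer $n\ge1$. Limits below are taken as $\beta\to\infty$ with $n$
fixed, and the constants $C$ do not depend on $n$.

\emph{Two records with little off-support mass between them.}
For $0\le j\le n$, let $t_j$ be the first time that $U_t\ge\beta(n+j)/(2n)$.
By \eqref{eq:central}, $U_t$ rises by at most $m/(8\beta)$ per round. So
$U_{t_j}=\beta(n+j)/(2n)+o(1)$ and $t_0\ge4\beta^2/m$.
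Take $x$ from Lemma~\ref{lem:geometry}(b). Identity \eqref{eq:energy} at $y=x$
shows that
\[
\KL(x^k\|p^k_t)\le C\quad(t\le t_n),\qquad
\sum_{t<t_n}\mu(p_t)\le C\beta .
\]
Some consecutive pair $s=t_j$, $s'=t_{j+1}$ therefore satisfies
\begin{equation}\label{eq:pair}
\sum_{s\le t<s'}\mu(p_t)\le C\beta/n,\qquad
U_{s'}-U_s=\beta/(2n)+o(1).
\end{equation}

\emph{Records occur near rest points.}
The potential has a net increase over the $\lceil\beta\rceil$ rounds before $s$,
and likewise before $s'$. By \eqref{eq:central}, $\sum_td_t^2=O(1)$ on both
windows. By Lemma~\ref{lem:window}, along a subsequence, $p_s$ and $p_{s'}$
converge to rest points. The bound on relative entropy shows that their supports
contain $\supp x$, so they equal it by Lemma~\ref{lem:geometry}(c). With $y$ the
limit of $p_{s'}$, we conclude that
\[
\mu(p_s)=o(1),\qquad E_{s'}(y)=o(\beta).
\]

\emph{The play stays near $y$ between the records.}
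For $s\le t\le s'$ we have $U_t\le U_{s'}$. By \eqref{eq:energy},
\eqref{eq:pair} and $|a(y,\cdot)|\le\mu$,
\[
E_t(y)=E_{s'}(y)+U_t-U_{s'}+\sum_{t\le r<s'}a(y,p_r)\le C\beta/n+o(\beta).
\]
Pinsker's inequality gives $\|p_t-y\|_1\le C/\sqrt n$ for large $\beta$. Hence
$\|z(p_t)-z(y)\|_\infty\le\omega/2$ on this interval, for some
$\omega=C/\sqrt n$.

\emph{Clearly inferior actions contribute nothing.}
Let $i\notin\supp x$ have $\gamma_i=-z(y)(i)>2\omega$, and let $i'\in\supp x$ be
an action of the same player. The lead $L_t:=S_{t-1}(i')-S_{t-1}(i)$ grows by at
least $\omega$ per round on $[s,s']$. Moreover $L_s/\beta\to\infty$, since
$p_s(i)\to0$ while $p_s(i')$ is bounded below. As temperatures are at most
$2\beta$,
\[
\sum_{s\le t<s'}p_t(i)
\le Ce^{-L_s/(2\beta)}\sum_{r\ge0}e^{-\omega r/(2\beta)}=o(\beta).
\]

All other actions outside $\supp x$ have $\gamma_i\le2\omega$. So
\eqref{eq:energy} and \eqref{eq:pair} give
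\[
\frac\beta{2n}+o(1)=\sum_{s\le t<s'}a(y,p_t)+E_{s'}(y)-E_s(y)
\le\frac{2\omega C\beta}{n}+o(\beta).
\]
Dividing by $\beta/n$ and taking the limit yields $\frac12\le C/\sqrt n$, which
is false for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restart}]
In epoch $j$, run the rule afresh at base $j+1$. Start epoch $j\ge2$ at a time
$t$ with $g(t)\ge j^2$. Regret is subadditive over epochs. The finitely many
epochs with base below $\beta_0$ contribute a constant. Each later epoch $j$,
complete or not, contributes $O(j)$ to $\sum_kR^k_T$. The total is $O(g(T))$, and
the identity in Lemma~\ref{lem:geometry}(a) holds for any sequence of plays.
\end{proof}

\subsection{Proofs from Section~\ref{sec:tuned}}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Telescoping the payoff gives
\[
\ip{p^1_{T+1}}{Mp^2_{T+1}}-\ip{p^1_1}{Mp^2_1}
=A^2_T-A^1_T+\sum_{t\le T}\ip{\Delta p^1_t}{M\Delta p^2_t}.
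\]
The left side lies in $[-1,1]$. By Proposition~\ref{prop:work}, the last sum is
$O(\log\beta^1_{T+1}+\log\beta^2_{T+1})$. That proposition then gives
$\beta^1_{T+1}\lesssim\beta^2_{T+1}+\log\beta^1_{T+1}$, so
$\beta^1_{T+1}\lesssim\beta^2_{T+1}$. The reverse bound is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Write $\beta_t:=\beta^1_t\asymp\beta^2_t$, which is $O(\sqrt t)$ by \eqref{eq:Q}.
Take $x$ from Lemma~\ref{lem:geometry}(b) and put $\mu_t:=\mu(p_t)$. Adding
\eqref{eq:ledger} for the two players, with $\nu=x^k$, gives
\begin{equation}\label{eq:budget}
\KL(x^k\|p^k_t)\le C,\qquad\sum_{t\le T}(d_t^2+\mu_t)\le C\beta_{T+1}.
\end{equation}
Every limit point of the play thus has support containing $\supp x$. If the
equilibrium is unique, a limit point that is a rest point equals $x$.

If $\beta_t$ is bounded, then so are the intrinsic times. The regrets are bounded
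above by \eqref{eq:ledger}, and below because their sum is nonnegative. Also
$\sigma_t\to0$, so every limit point is a rest point. Parts (a)--(c) follow in
this case. From now on assume $\beta_t\to\infty$. Cut time into windows
$[t_n,t_{n+1})$ of length $N_n:=\lceil\beta_{t_n}\rceil$, with $t_1=1$.

\emph{Part (a).} Given $\gamma>0$, call a window quiet if
$\sum_td_t^2\le\gamma N_n$ on it. Fix $\epsilon>0$. There is $\gamma>0$ such that
every sufficiently late quiet window has $\sigma_t^2\le\epsilon$ for
$t_n\le t\le t_{n+1}$, and also $E_t(x)\le\epsilon\beta_t$ there if the
equilibrium is unique. Otherwise a sequence of counterexamples with $\gamma\to0$
and $n\to\infty$ would contradict Lemma~\ref{lem:window}.

By \eqref{eq:budget}, the non-quiet windows completed by time $T$ have total
length $O(\sqrt T/\gamma)$. The unfinished window has length $O(\sqrt T)$. Hence
$\limsup_TT^{-1}\sum_{t\le T}\sigma_t^2\le\epsilon$. This proves $V^k_T=o(T)$.
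The regret claim follows from \eqref{eq:ledger} and $R^1_T+R^2_T\ge0$.

\emph{Part (b).} By \eqref{eq:energy}, \eqref{eq:step}, \eqref{eq:base} and
$a(x,\cdot)\ge0$,
\[
E_{t+1}(x)-E_t(x)\le C/\beta_t-C^{-1}d_t^2 .
\]
So $E_t(x)$ rises by at most $C$ within a window, and falls by at least $1$
across every sufficiently late non-quiet window. Since $E_t(x)\ge0$, infinitely
many windows are quiet. Comparing a late time $t$ with the most recent quiet
window gives $E_t(x)\le\epsilon\beta_t+C$. Thus $E_t(x)/\beta_t\to0$, and
$p_t\to x$ by Pinsker's inequality.

\emph{Part (c).} Uniqueness implies that
\begin{equation}\label{eq:inject}
\Sigma_1M:H_2\to H_1\quad\text{and}\quad\Sigma_2M^\top:H_1\to H_2
\quad\text{are injective.}
\end{equation}
Indeed, if $\zeta\in H_2$ and $\Sigma_1M\zeta=0$, then
$(x^1,x^2+\epsilon\zeta)$ is a rest point with the support of $x$ for small
$\epsilon$. So $\zeta=0$ by Lemma~\ref{lem:geometry}(c). The other map is
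treated in the same way.

Write $\av$ for the average over a window. We claim that on all late windows
\begin{equation}\label{eq:observe}
\av\sigma_t^2\le C\av(d_t^2+\mu_t).
\end{equation}
Summing this and using \eqref{eq:budget} gives
$V^1_T\lesssim\beta_{T+1}\lesssim\sqrt{1+V^1_T}$ at the ends of windows.
That contradicts $\beta_t\to\infty$, and so proves (c).

Suppose the claim fails. Along a subsequence of windows, $\av\sigma_t^2>0$ and
$\av(d_t^2+\mu_t)=o(\av\sigma_t^2)$. By Lemma~\ref{lem:window}, along a further
subsequence,
\[
\varepsilon:=\max_{t_n\le t\le t_{n+1}}\|p_t-x\|_1\to0 .
\]
Here $\varepsilon>0$ because $\av\sigma_t^2>0$. Since $z(x)$ vanishes on
$\supp x$, we have $\sigma_t^2\le C\varepsilon^2+\mu_t$. It follows that
\begin{equation}\label{eq:small}
\av\sigma_t^2=O(\varepsilon^2),\qquad
\av(d_t^2+\mu_t)=o(\varepsilon^2),\qquad
\av\bigl(|d^1_t|+|d^2_t|+\sqrt{\mu_t}\bigr)=o(\varepsilon).
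\end{equation}

We now linearize. Put $\Sigma(q):=\mathrm{diag}(q)-qq^\top$, so that
$p^1\odot z^1(p)=-\Sigma(p^1)Mp^2$. The vector $Mx^2$ is constant on $\supp x^1$
and $\Sigma(p^1)\1=0$, so $\Sigma(p^1)Mx^2=O(\mu(p))$. Therefore
\[
p_t^1\odot z^1_t=-\Sigma_1M(p^2_t-x^2)+O(\varepsilon^2+\mu_t),\qquad
p_t^2\odot z^2_t=\Sigma_2M^\top(p^1_t-x^1)+O(\varepsilon^2+\mu_t),
\]
the second by the same argument. As in Lemma~\ref{lem:window}, we may assume
$N_n\eta^k_t\to r_k>0$ uniformly. By \eqref{eq:euler} and \eqref{eq:small}, the
rescaled play $(p_t-x)/\varepsilon$ is an Euler scheme, with errors of total size
$o(1)$, for
\[
\dot\xi=-r_1\Sigma_1M\zeta,\qquad\dot\zeta=r_2\Sigma_2M^\top\xi .
\]
A subsequence converges uniformly to a solution $(\xi,\zeta)$ on $[0,1]$ of
maximal norm $1$. The entries of $\xi$ and of $\zeta$ sum to zero. Those outside
$\supp x$ are nonnegative and have integral zero, because
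$\av\mu_t=o(\varepsilon)$. So the solution takes values in $H_1\times H_2$.

Expand $h_1$ at $x^1$, using $|r\log r|\le\sqrt r$ for the coordinates outside
the support. With \eqref{eq:bayes}, this gives
\[
u^1_t+d^1_t=h_1(\rho^1_t)=h_1(x^1)+\ell(p^1_t-x^1)
+O\bigl(\varepsilon^2+\sqrt{\mu_t}+\sigma_t/N_n\bigr).
\]
By \eqref{eq:small}, both $|d^1_t|$ and the error term have average
$o(\varepsilon)$, and $u^1_t$ varies by $o(\varepsilon)$ over the window.
Dividing by $\varepsilon$ shows that $\ell(\xi(s))$ is constant in $s$.
Since $\ddot\xi=-r_1r_2B\xi$, we get $\ell(B^j\xi(s))=0$ for all $j\ge1$.
Observability gives $\xi\equiv0$, and then \eqref{eq:inject} gives
$\zeta\equiv0$. This contradicts the normalization and proves \eqref{eq:observe}.

\emph{Part (d).} The matrices with a unique equilibrium form a dense set
\cite{BKS50}. Its complement is semialgebraic with empty interior, hence null.
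For a unique equilibrium, \eqref{eq:inject} shows that the supports $I,J$ have a
common size $s$. Observability is automatic if $s=1$. Fix $I,J$ with $s\ge2$.
It suffices to show that the blocks $M_{IJ}$ of unobservable games with these
supports lie in a null subset of $\R^{s\times s}$.

Regard $x^1,x^2$ as vectors in $\R^s$, and let $v$ be the value of the game.
Let $N$ be the $s\times s$ matrix with zero last row and column that induces the
same bilinear form as $M_{IJ}$ on $H_1\times H_2$. Since $M_{IJ}x^2=v\1$ and
$M_{IJ}^\top x^1=v\1$,
\[
M_{IJ}=v\1\1^\top+(\mathrm{Id}-\1(x^1)^\top)\,N\,(\mathrm{Id}-x^2\1^\top).
\]
The right side is a polynomial map of the $1+2(s-1)+(s-1)^2=s^2$ parameters
$(v,x^1,x^2,N)$, so it takes null sets to null sets.

The parameters with $x^1=\pi^1(\cdot\mid I)$ form a null set. Fix any other
positive $x^1,x^2$, so that $\ell\ne0$ on $H_1$. Equip $H_k$ with the inner
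product $\sum_i\xi(i)\xi'(i)/x^k(i)$. Then $L:=\Sigma_1M:H_2\to H_1$ represents
the bilinear form of $N$, and $B=LL^*$ on $H_1$. As $N$ varies, $L$ ranges over
all linear maps. Some choice makes $B$ positive definite, with distinct
eigenvalues and no eigenvector in $\ker\ell$. For that choice, the functionals
$\ell\circ B,\dots,\ell\circ B^{s-1}$ are independent, by a Vandermonde
determinant. Their determinant is thus a nonzero polynomial in $N$, and it
vanishes for every unobservable game. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
(a) Here $\tau_t=\beta_t$ and $U_t=W(S_{t-1},\beta_t)$. By \eqref{eq:base},
$\eta_tQ_t\ge\Gamma\Delta\beta_t$. By \eqref{eq:deriv}, retempering lowers $W$ by
at most $h(\rho_t)\Delta\beta_t$. So
$\Delta U_t\ge(\Gamma-h(\rho_t))\Delta\beta_t$. Moreover, by \eqref{eq:Q},
\[
\Gamma-h(\rho_t)\ge-\sum_i\rho_t(i)\log\rho_t(i)
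\ge1-\max_i\rho_t(i)\ge\Var_{\rho_t}(c_t)\ge\tfrac2eQ_t .
\]
In particular $U_t\ge0$. By \eqref{eq:base} and Cauchy--Schwarz,
\[
R_T\ge U_{T+1}\ge\frac{2}{e\Gamma\beta_{T+1}}\sum_{t\le T}Q_t^2
\ge\frac{\sqrt2}{e}\cdot\frac{V_T^2}{T\sqrt{\Gamma(\Gamma+V_T)}},
\]
and $\sqrt2/e>1/2$. The equivalence follows from this bound, $V_T\le T/8$, and
\eqref{eq:ledger}.

(b) A fully mixed rest point $y$ has $z(y)=0$, so it is an equilibrium and
$a(y,\cdot)=0$. Add \eqref{eq:ledger} for the two players at a fully mixed
equilibrium. With Lemma~\ref{lem:compare}, this shows that all coordinates of
$p_t$ are bounded below by a positive constant. Suppose some limit point $y$ of
the play is a rest point. It is fully mixed, so \eqref{eq:energy} and $U_t\ge0$
give
\[
\sum_k\beta^k_t\KL(y^k\|p^k_t)\ge\sum_k\beta^k_th_k(y^k).
\]
Divide by $\beta^1_t$ and let $p_t\to y$ along a subsequence.
Lemma~\ref{lem:compare} forces $y=(\pi^1,\pi^2)$, contrary to the hypothesis.
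So no limit point is a rest point, and $\liminf_t\sigma_t^2>0$. Thus
$V^1_T+V^2_T=\Theta(T)$, and each term is $\Theta(T)$ by
Lemma~\ref{lem:compare}. Part (a) and \eqref{eq:ledger} give the regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Extend $\Phi$ multilinearly. Taylor's formula gives
\[
\Phi(p_t)-\Phi(p_{t+1})=\sum_k\ip{p^k_t-p^k_{t+1}}{c^k_t}
+O\Bigl(\sum_k\|\Delta p^k_t\|_1^2\Bigr).
\]
Sum over $t\le T$. Since $\Phi$ is bounded, Proposition~\ref{prop:work} yields
$\sum_k\beta^k_{T+1}\le C+C\sum_k\log\beta^k_{T+1}$. Every base is therefore
bounded, and hence so is every intrinsic time. Apply \eqref{eq:ledger}.
\end{proof}

\end{document}
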